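# Fundamental Limits of Certifying Transfer: The Second Moment Bound Is Tight

Claude

*Autonomous unpublished manuscript*

## Abstract

Transfer learning replaces scarce target labels by data from a source task. Checking that the transferred classifier is nearly optimal for the target consumes target labels too, and earlier general bounds on this cost are quadratically apart. We determine it for every hypothesis class and input distribution.

The answer comes from a theorem about goodness-of-fit testing. For any null distribution and any family of alternatives with bounded density ratio, the second moment lower bound, optimized over priors, gives the sample complexity up to a constant factor at every confidence level. No convexity, symmetry or smoothness is assumed. The cost of a test is therefore determined by the pairwise correlations of the alternatives.

For transfer learning this yields the number of labels needed to certify a small transfer distance at a given pair of tasks. It also yields, up to constants in the sample sizes and the accuracy, the numbers of source and target samples that allow certified transfer. Source samples can replace target samples down to a floor that no amount of source data lowers. For one-hidden-layer ReLU networks on Gaussian features, with width at most twice the input dimension, this floor is within a logarithmic factor of the cost of learning from scratch.

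## 1 Introduction

Large classifiers need many labels, and in a new application labels are usually the scarce resource. Transfer learning trains on a related *source* task and spends only a few labels on the *target* task. The saving is real only if the tasks are close, and whether they are is itself a statistical question.

The paper *Fundamental Limits of Transfer Learning in Binary Classifications* [FL] asks how the similarity of two tasks can be defined and computed from data, and what is achievable with limited samples. It proposes the *transfer distance*, the target excess risk of the best source hypothesis. It argues that a few target labels suffice to evaluate this distance, provided the best achievable target risk can be neglected. Its lower bound is proved at a worst-case pair of tasks, and its sharpness is examined mainly by experiment.

When the best target risk is not negligible, an observed error of 20% may mean that the source hypothesis is optimal, or that a much better one exists. How many target labels are needed to rule out the second possibility, for the class and the distributions at hand? How much of this cost can source data absorb?

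For estimation, questions of this kind have a general answer in terms of metric entropy (Yang & Barron, 1999). For testing, rates have been found one problem at a time. One chooses a prior on the alternatives, bounds the second moment of its likelihood ratio, and then looks for a test that matches. We prove that, for the best prior and bounded density ratios, a matching test always exists.

Our contributions are the following.

- We characterize the sample complexity of every goodness-of-fit problem with bounded density ratio, at every confidence level (Theorem 1). The lower bound is classical. The upper bound is our main result.
- We deduce the label complexity of certifying the transfer distance at a given pair of tasks (Theorem 2). The bounds match up to constants when the labels have a noise floor, and up to a dimension-free factor and a slack in accuracy in general.
- We find the source and target sample sizes that allow certified transfer, for every class and input distribution and with no assumption on the labels (Theorem 3). Section 5 evaluates the answer on concrete classes.

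## 2 Prior Works

Transfer rates are known in terms of divergences between domains (Ben-David et al., 2010), transfer exponents (Hanneke & Kpotufe, 2019) and moduli of transfer (Hanneke & Kpotufe, 2024). The last two works give procedures that adapt to the unknown similarity, but those procedures do not report whether transfer succeeded. Klivans et al. (2024) allow the learner to abstain, and require it to accept when there is no shift. Our definition follows theirs. Their tests use unlabeled target data, whereas the shift we study can be in the labels.

Several general results bound the cost of checking by the cost of learning. Kothari & Livni (2018) show that a test with $m$ samples that separates structured labels from noise gives a learner with $O(m^3/\epsilon^2)$ samples. In PAC verification (Goldwasser et al., 2021), the verifier's sample size for the worst input distribution lies between $\sqrt d$ and $d$ for VC dimension $d$ (Mutreja & Shafer, 2023). Gollakota et al. (2023) place testable learning between $\sqrt M$ and $M$, where $M$ is the sample size at which the Rademacher complexity becomes small.

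Closest to our problem, Bun et al. (2026) prove such bounds for identity testing against a class of distinguishers, relate this problem to verification, and show that both ends of the range essentially occur. So neither VC dimension nor Rademacher complexity determines the cost. We identify a quantity that does when the input distribution is known, or more generally when density ratios are bounded. The last three works also allow unbounded shifts of the inputs, which we do not treat.

The second moment method is due to Ingster (see Ingster & Suslina, 2003). Together with its truncated variants (Butucea & Ingster, 2013), it gives sharp rates in many particular problems (Baraud, 2002; Addario-Berry et al., 2010). To our knowledge no general converse was known. Pairwise correlations also give lower bounds against statistical query and low-degree algorithms (Feldman et al., 2017; Brennan et al., 2021). Theorem 1 resembles the capacity theorems of Lyons (1992) and Benjamini et al. (1995), where an optimized second moment bound is sharp because of a tree or Markov structure.

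Two ideas in our proof have precedents. Birnbaum (1955) used the convexity of the acceptance regions of Bayes tests in exponential families. Our comparison of samples with Gaussian observations is modeled on the fact that erasure channels are "less noisy" than other channels with the same contraction coefficient (Samorodnitsky, 2016; Polyanskiy & Wu, 2017).

## 3 Problem Formulation

Labels lie in $\{-1,1\}$, and $\mathcal H$ is any class of measurable classifiers. The source and target distributions are $\mathbb P$ and $\mathbb Q$. Write $R_{\mathbb Q}(h)=\mathbb Q[h(x)\ne y]$, and fix a source risk minimizer $h_S^*\in\mathcal H$.

**Definition 1** *(Excess risk and transfer distance, [FL])*
$$\mathcal E_{\mathbb Q}(h)=R_{\mathbb Q}(h)-\inf_{h'\in\mathcal H}R_{\mathbb Q}(h'),\qquad \rho(\mathbb P,\mathbb Q)=\mathcal E_{\mathbb Q}(h_S^*).$$

A certifier must accept a *reference* target $\mathbb Q_\circ$ and reject every member of a family $\mathcal A$ of *bad* targets. The natural reference is the target that the source predicts. This is $\mathbb P$ itself, or the source labeling rule applied to the target inputs. The natural bad targets are those with $\rho(\mathbb P,\mathbb Q)>\epsilon$.

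**Definition 2** *(Label complexity of certification) Let $\varphi\in[0,1]$ denote the probability that a test rejects, given $n$ i.i.d. target samples. Put*
$$\mathrm{err}_n(\mathcal A)=\inf_\varphi\Big\{\mathbb E_{\mathbb Q_\circ}\varphi+\sup_{\mathbb Q\in\mathcal A}\mathbb E_{\mathbb Q}(1-\varphi)\Big\}.$$
*Then $n^*(\mathcal A,\delta)$ is the least $n$ with $\mathrm{err}_n(\mathcal A)\le\delta$.*

**Definition 3** *(Overlap complexity) For a subset $U$ of a real Hilbert space, put*
$$\Phi_U(t)=\inf_\pi\ \log\mathbb E\, e^{t\langle u,u'\rangle},\qquad \kappa(U,\delta)=\inf\{t\ge0:\Phi_U(t)\ge\log(1/\delta)\}.$$
*Here $\pi$ ranges over finitely supported priors on $U$, and $u,u'$ are independent draws from $\pi$.*

We omit $\delta$ when $\delta=1/3$, and set $n^*=\kappa=0$ for empty families. We call $\langle u,u'\rangle$ the *overlap*, and $\mathbb E e^{t\langle u,u'\rangle}$ the *energy* of $\pi$ at time $t$. Expanding the exponential gives
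$$\mathbb E\,e^{t\langle u,u'\rangle}=\sum_{k\ge0}\frac{t^k}{k!}\big\|\mathbb E\,u^{\otimes k}\big\|^2. \tag{3.1}$$
So $\Phi_U$ is nonnegative and nondecreasing. For a bounded linear map $A$ and $c\ge1$, equation (3.1) and Jensen's inequality respectively give
$$\Phi_{AU}(t)\le\Phi_U(\|A\|^2t),\qquad \Phi_U(ct)\ge c\,\Phi_U(t). \tag{3.2}$$

Unlabeled data are cheap, so in Theorems 2 and 3 the target input distribution $\mu$ is known. For a function $\eta$ with values in $[-1,1]$, let $\mathbb D_\eta$ be the law with $x\sim\mu$ and $\mathbb E[y\mid x]=\eta(x)$. Functions of $x$ are viewed in $L_2(\mu)$, so $R_{\mathbb D_\eta}(h)=\frac12-\frac12\langle\eta,h\rangle$.

## 4 Main Results

The first theorem applies to any notion of a bad target.

**Theorem 1** *Let $\mathbb Q_\circ$ be a distribution on any measurable space, and let $\mathcal A$ be any family of distributions with $d\mathbb Q/d\mathbb Q_\circ\le\Lambda$. Put*
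$$U=\Big\{\frac{d\mathbb Q}{d\mathbb Q_\circ}-1:\mathbb Q\in\mathcal A\Big\}\subset L_2(\mathbb Q_\circ).$$
*Then for every $n\ge1$,*
$$\frac1{1+e^{\Phi_U(n)}}\ \le\ \mathrm{err}_n(\mathcal A)\ \le\ 8\exp\Big(-\frac13\Phi_U\Big(\frac n{4\Lambda}\Big)\Big). \tag{4.1}$$
*Consequently, for every $0<\delta\le1/3$,*
$$\tfrac12\,\kappa(U,\delta)\ \le\ n^*(\mathcal A,\delta)\ \le\ 37\Lambda\,\kappa(U,\delta). \tag{4.2}$$

**Remark 1** *(Meaning of the formula)* By Markov's inequality and integration of the tail, $\kappa(U)$ is within a constant factor of the largest $t$ for which some prior satisfies
$$\Pr(\langle u,u'\rangle\ge r)\le2e^{-tr}\quad\text{for all }r>0.$$
Certification is thus expensive exactly when two independently drawn bad targets can be made nearly uncorrelated. Evaluating $\kappa$ requires no target labels.

**Remark 2** *(Computing the transfer distance)* Let $\mathcal A$ consist of the candidate targets with $\rho>\epsilon$. A valid upper confidence bound for $\rho$ that is at most $\epsilon$ with high probability under $\mathbb Q_\circ$ gives a certifier. Conversely, a certifier gives such a bound: report $\epsilon$ on acceptance and $1$ otherwise. So (4.2) describes the best confidence bound available at each particular target. The same holds for any other similarity measure.

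**Remark 3** *(The factor $\Lambda$ is necessary)* Let $\Lambda\ge2$, let $\theta$ be small, and take a set $B$ with $\mathbb Q_\circ(B)=\theta/(\Lambda-1)$. Consider the single alternative $(1-\theta)\mathbb Q_\circ+\theta\,\mathbb Q_\circ(\cdot\mid B)$. Then $\kappa=O(1/(\theta\Lambda))$. The total variation distance from $\mathbb Q_\circ$ is at most $\theta$, so $n^*\ge2/(3\theta)$.

**Remark 4** *(Gaussian signal detection)* Suppose one observes $\sqrt t\,u$ in standard Gaussian white noise and tests $u=0$ against an arbitrary set $U$. Lemma 2 below shows that the minimax error is at most $2e^{-\Phi_U(t/4)/3}$, with no boundedness assumption. The lower bound in (4.1) holds with $t$ in place of $n$.

Theorem 1 gives upper bounds without the need to design a test.

**Corollary 1** *Assume the setting of Theorem 1.*

*(a) If every list of $N$ members of $U$, with repetitions allowed, has two entries with overlap at least $r>0$, then $n^*(\mathcal A,\delta)\le37\Lambda\log(N^2/\delta)/r$.*

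*(b) Suppose a statistic $T$ of $n$ samples has mean $0$ and variance at most $1$ under $\mathbb Q_\circ$, and mean at least $\sqrt2$ under every $\mathbb Q\in\mathcal A$. Then $n^*(\mathcal A)\le37\Lambda n$.*

*(c) Replacing each $\mathbb Q\in\mathcal A$ by $(1-s)\mathbb Q_\circ+s\mathbb Q$, where $0<s\le1$, multiplies $n^*(\mathcal A,\delta)$ by $s^{-2}$, up to a factor $74\Lambda$.*

For comparison with (a), suppose the vectors have constant norm. Scanning a maximal weakly correlated list gives only $O(\log N/r^2)$ samples. In (b), nothing is assumed about the fluctuations of $T$ under the alternatives.

Next we allow all labeling rules, with no bound on their density ratios.

**Theorem 2** *Fix any $\mathcal H$, $\mathbb P$, $\mu$ and reference $\mathbb Q_\circ=\mathbb D_{\eta_\circ}$. Put*
$$\mathcal A_\epsilon=\{\mathbb D_\eta:\rho(\mathbb P,\mathbb D_\eta)>\epsilon\},\qquad V_\epsilon=\{\eta-\eta_\circ:\mathbb D_\eta\in\mathcal A_\epsilon\}\subset L_2(\mu).$$
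*Then $n^*(\mathcal A_\epsilon)\le296\,\kappa(V_\epsilon)$. Conversely:*

*(i) if $|\eta_\circ|\le1-\sigma$, then $n^*(\mathcal A_\epsilon)\ge\frac\sigma2\kappa(V_\epsilon)$;*

*(ii) for every $\eta_\circ$ and every $0<\tau\le1$, $\ n^*(\mathcal A_\epsilon)\ge\frac\tau{48}\kappa(V_{\epsilon+\tau})-\frac1\tau$.*

**Remark 5** *(When a few labels do suffice)* Suppose $R_{\mathbb Q_\circ}(h_S^*)\le\epsilon/2$, so that the best target risk is negligible, as [FL] assume. Every $v\in V_\epsilon$ then has $\langle v,-h_S^*\rangle>\epsilon$, and (3.1) gives $\kappa(V_\epsilon)\le2/\epsilon^2$ for every class. Section 5 shows that this can fail badly when the best target risk is not negligible.

Finally, let the source be unknown and available only through $n_S$ samples. Both tasks have input distribution $\mu$. An *$\epsilon$-certified transfer learner* receives $n_S$ source and $n_T$ target samples, and either outputs $\hat h\in\mathcal H$ or abstains. It must satisfy two conditions.

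- For all $\mathbb P,\mathbb Q$, it outputs an $\hat h$ with $\mathcal E_{\mathbb Q}(\hat h)>\epsilon$ with probability at most $1/20$.
- If $\mathbb P=\mathbb Q$, it abstains with probability at most $1/20$.

Let $m(\epsilon,\delta)$ be the cost of learning from scratch. This is the least sample size at which some $\mathcal H$-valued learner has excess risk at most $\epsilon$, with probability at least $1-\delta$, under every $\mathbb D_\eta$. Define
$$\|u\|_{\mathcal H}=\tfrac12\sup_{h,h'\in\mathcal H}\langle u,h-h'\rangle,\qquad U_\epsilon=\{u:|u|\le1,\ \|u\|_{\mathcal H}>\epsilon\},\qquad \kappa_{\mathcal H}(\epsilon)=\kappa(U_\epsilon).$$

**Theorem 3** *For every $\mathcal H$, $\mu$ and $\epsilon>0$, an $\epsilon$-certified transfer learner exists if*
$$n_S+n_T\ge2\,m(\epsilon/2,1/20)\quad\text{and}\quad n_T\ge222\,\kappa_{\mathcal H}(\epsilon/4),$$
*and exists only if*
$$n_S+n_T\ge m(\epsilon,1/10)\quad\text{and}\quad n_T\ge\kappa_{\mathcal H}(3\epsilon)/3000.$$

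**Remark 6** *(More sources do not lower the floor)* The proof of the last inequality simulates the entire source side. The inequality therefore holds for any number of sources and for infinitely many source samples. It also holds for a verifier that interacts with an untrusted prover.

**Remark 7** *(Scope)* The results are information-theoretic. Our tests come from a minimax argument, and we do not claim that they are efficient. As in identity testing, acceptance is required at the reference distribution. Requiring acceptance on a large set of targets is a different problem, which we do not solve.

## 5 Examples

The floor $\kappa_{\mathcal H}$ can be evaluated by computing overlaps.

**Proposition 1**

*(a) Suppose $\mathcal H$ contains $e^D\ge3$ hypotheses that disagree pairwise on $\mu$-mass at least $\gamma$. Then $\kappa_{\mathcal H}(\epsilon)\ge\gamma^2\sqrt D/(96\epsilon^2)$ for $\epsilon\le\gamma/8$.*

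*(b) If $\mathcal H$ spans a $d$-dimensional subspace of $L_2(\mu)$, then $\kappa_{\mathcal H}(\epsilon)\le2\sqrt d/\epsilon^2$.*

*(c) Let $\mu=N(0,I_{p+1})$. Let $\mathcal H$ consist of the signs of one-hidden-layer ReLU networks with biases and $2k$ hidden units, where $k\le p$. Then $\kappa_{\mathcal H}(\epsilon)\ge kp/(32\epsilon^2)$ for $\epsilon\le1/2$.*

**Shattered sets.** The construction in [FL] is supported on a shattered set. Let $\mu$ be uniform on $d\ge16$ shattered points, and let $\epsilon\le1/64$. Parts (a) and (b), with the Gilbert–Varshamov bound, recover the familiar testing rate $\kappa_{\mathcal H}(\epsilon)\asymp\sqrt d/\epsilon^2$. Learning costs order $d/\epsilon^2$, so the source gives a quadratic saving in $d$.

**Neural networks.** Part (c) is a Gaussian idealization of the architecture in the experiments of [FL]. Its VC dimension is $O(kp\log(2kp))$ (Bartlett et al., 2019), so learning costs $O(kp\log(2kp)/\epsilon^2)$ labels. By Theorem 3, for $\epsilon\le1/6$ even unlimited source data saves a certified learner at most a logarithmic factor in target labels.

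## 6 Proof Outline

We use two classical results.

**Proposition 2** *(Kraft, 1955) If every member of $\mathcal A$ is dominated by $\mathbb Q_\circ$, then*
$$\mathrm{err}_n(\mathcal A)=\sup_\pi e_n(\pi),\qquad e_n(\pi)=\mathbb E_{\mathbb Q_\circ^n}\min(1,L_\pi).$$
*Here $\pi$ ranges over finitely supported priors, and $L_\pi$ is the density of $\sum_{\mathbb Q}\pi(\mathbb Q)\mathbb Q^n$ with respect to $\mathbb Q_\circ^n$.*

**Proposition 3** *(Prékopa, 1973) If $G\subset\mathbb R^d$ is closed and convex and $g$ is standard Gaussian, then $\theta\mapsto\Pr(\theta+g\in G)$ is log-concave.*

Suppose testing is hard. Proposition 2 supplies a hard prior. Its energy may be enormous, because rare events can dominate a second moment. We convert it into a prior of bounded energy in two steps.

First, we replace the samples by a Gaussian observation continuously, and show that the problem stays hard (Lemma 1).

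Second, we truncate the Gaussian likelihood ratio at *half* the signal amplitude (Lemma 2). The truncated second moment is bounded. It weights each pair $u,u'$ by the probability that their *midpoint*, plus noise, lies in the truncation set. That set is convex, so Proposition 3 bounds the weight from below by a factor depending only on $u$ times a factor depending only on $u'$. Absorbing these factors into the prior removes the truncation.

## 7 Appendix

### 7.1 Proof of Theorem 1

For a random variable $L\ge0$ we use
$$\mathbb E\frac L{1+L}\le\mathbb E\min(1,L)\le2\,\mathbb E\frac L{1+L}. \tag{7.1}$$
When $L$ is a likelihood ratio and the expectation is under the null, the middle term is the least possible sum of the two error probabilities.

**Lower bound in (4.1).** For any prior $\pi$,
$$\mathbb E L_\pi^2=\mathbb E(1+\langle u,u'\rangle)^n\le\mathbb E e^{n\langle u,u'\rangle}, \tag{7.2}$$
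because $1+\langle u,u'\rangle=\int(1+u)(1+u')\,d\mathbb Q_\circ\ge0$. By Cauchy–Schwarz,
$$1=(\mathbb EL_\pi)^2\le\mathbb E\frac{L_\pi}{1+L_\pi}\cdot\big(1+\mathbb EL_\pi^2\big).$$
Combine this with (7.1) and (7.2), and optimize over $\pi$.

**From samples to a Gaussian observation.** Fix a finitely supported prior $\pi$, and let $E\subset L_2(\mathbb Q_\circ)$ be the span of its support. Let $g$ be a standard Gaussian vector in $E$. Let $e^{\mathrm G}_t(\pi)$ be the least sum of errors for distinguishing $g$ from $\sqrt t\,u+g$, where $u\sim\pi$ is independent of $g$.

**Lemma 1** *For every integer $n\ge1$, $\ e^{\mathrm G}_{n/\Lambda}(\pi)\ge e_n(\pi)/4$.*

*Proof.* Take the following independent objects: a Poisson variable $N_s$ with mean $s$, samples $z_1,z_2,\dots$ from $\mathbb Q_\circ$, and a standard Brownian motion $W_t$ in $E$. Define
$$\ell_u=\exp\Big(\langle u,W_t\rangle-\frac t2\|u\|^2\Big)\prod_{i=1}^{N_s}(1+u(z_i)),$$
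$$L=L_{s,t}=\sum_u\pi(u)\ell_u,\qquad V=\sum_u\pi(u)\ell_u\,u\ \in E,\qquad \phi(s,t)=\mathbb E\frac1{1+L}.$$
Since $\int u\,d\mathbb Q_\circ=0$ and $0\le1+u\le\Lambda$, we have
$$\int V\,d\mathbb Q_\circ=0,\qquad 0\le L+V(z)\le\Lambda L. \tag{7.3}$$

*Derivative in $t$.* Given the samples, $dL=\langle V,dW_t\rangle$. Apply Itô's formula to $1/(1+L)$. The stochastic integrand is bounded because $\|V\|\le\Lambda L$, so
$$\partial_t\phi=\mathbb E\frac{\|V\|^2}{(1+L)^3}.$$

*Derivative in $s$.* An additional sample $z$ changes $L$ to $L+V(z)$. Differentiating the Poisson weights therefore gives
$$\partial_s\phi=\mathbb E\int\Big(\frac1{1+L+V(z)}-\frac1{1+L}\Big)d\mathbb Q_\circ(z).$$
Apply the identity
$$\frac1{b+v}-\frac1b=-\frac v{b^2}+\frac{v^2}{b^2(b+v)}$$
with $b=1+L$ and $v=V(z)$. By (7.3), the linear term integrates to zero. Also $b+v\le\Lambda b$, since $\Lambda\ge1$. Hence
$$\partial_s\phi\ge\frac1\Lambda\,\mathbb E\frac{\|V\|^2}{(1+L)^3}=\frac1\Lambda\,\partial_t\phi.$$

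*Interpolation.* Both derivatives are continuous in $(s,t)$. To see this, write $W_t=\sqrt t\,g$, sum over the value of $N_s$, and use bounded convergence. Thus $r\mapsto\phi(n-\Lambda r,r)$ is nonincreasing on $[0,n/\Lambda]$, which gives
$$\mathbb E\frac{L_{0,n/\Lambda}}{1+L_{0,n/\Lambda}}\ge\mathbb E\frac{L_{n,0}}{1+L_{n,0}}.$$
The variable $L_{0,t}$ is the likelihood ratio of the Gaussian problem. So (7.1) gives
$$e^{\mathrm G}_{n/\Lambda}(\pi)\ge\frac12\,\mathbb E\min(1,L_{n,0})=\frac12\sum_{k\ge0}\Pr(N_n=k)\,e_k(\pi).$$
The optimal error $e_k(\pi)$ is nonincreasing in $k$. A Poisson variable with integer mean $n$ has median $n$, so $\Pr(N_n\le n)\ge1/2$. The lemma follows. ∎

**From a hard prior to bounded energy.**

**Lemma 2** *If $e^{\mathrm G}_t(\pi)\ge\alpha>0$, then some prior $\tilde\pi$ on the support of $\pi$ satisfies*
$$\mathbb E_{\tilde\pi\otimes\tilde\pi}\,e^{t\langle u,u'\rangle/4}\le(2/\alpha)^3.$$

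*Proof.* For $y\in E$, define the likelihood ratio at half amplitude and its truncation set:
$$M(y)=\sum_u\pi(u)\exp\Big(\frac{\sqrt t}2\langle u,y\rangle-\frac t8\|u\|^2\Big),\qquad G=\{y:M(y)\le2/\alpha\}.$$
The function $M$ is convex, so $G$ is closed and convex. Since $\mathbb EM(g)=1$, Markov's inequality gives $\Pr(g\notin G)\le\alpha/2$.

Put $w(u)=\Pr(\sqrt t\,u+g\in G)$. The test that accepts on $G$ has total error at least $\alpha$, so $\sum_u\pi(u)w(u)\ge\alpha/2$. As $w\le1$,
$$Z:=\sum_u\pi(u)\sqrt{w(u)}\ge\alpha/2.$$

On $G$ we have $M^2\le(2/\alpha)M$. Expanding the square and changing the Gaussian measure gives
$$\frac2\alpha\ \ge\ \mathbb E\big[M(g)^2\mathbf 1_G(g)\big]=\sum_{u,u'}\pi(u)\pi(u')\,e^{t\langle u,u'\rangle/4}\,\Pr\Big(\sqrt t\,\frac{u+u'}2+g\in G\Big).$$
By Proposition 3, the last probability is at least $\sqrt{w(u)w(u')}$. So the prior $\tilde\pi(u)=\pi(u)\sqrt{w(u)}/Z$ has energy at most $2/(\alpha Z^2)\le(2/\alpha)^3$ at time $t/4$. ∎

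**Upper bound in (4.1).** Take any $\pi$ with $e_n(\pi)>0$. Apply Lemmas 1 and 2 with $t=n/\Lambda$ and $\alpha=e_n(\pi)/4$. They give
$$e^{\Phi_U(n/(4\Lambda))}\le\big(8/e_n(\pi)\big)^3.$$
Rearrange and apply Proposition 2.

**Proof of (4.2).** If $\mathrm{err}_n\le\delta\le1/3$, then (4.1) gives $e^{\Phi_U(n)}\ge\delta^{-1}-1\ge\delta^{-1/2}$. By (3.2), $\Phi_U(2n)\ge\log(1/\delta)$, so $\kappa(U,\delta)\le2n$.

If $n>36\Lambda\kappa(U,\delta)$, then (3.2) gives $\Phi_U(n/(4\Lambda))\ge9\log(1/\delta)$. Hence $\mathrm{err}_n\le8\delta^3\le\delta$, and $n^*\le36\Lambda\kappa+1$. Finally, a point mass shows that $\Phi_U(t)\le t\|u\|^2\le t\Lambda$. Thus $\Lambda\kappa\ge1$, and $n^*\le37\Lambda\kappa$. ∎

### 7.2 Proof of Corollary 1

(a) Among $N$ independent draws from any prior, some pair has overlap at least $r$. A union bound gives $\Pr(\langle u,u'\rangle\ge r)\ge N^{-2}$. Hence $\Phi_U(t)\ge tr-2\log N$.

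(b) For every prior, Cauchy–Schwarz gives
$$2\le\big(\mathbb E[T(L_\pi-1)]\big)^2\le\mathbb EL_\pi^2-1.$$
By (7.2), $\Phi_U(n)\ge\log3$.

(c) The set $U$ is replaced by $sU$, and $\kappa(sU,\delta)=s^{-2}\kappa(U,\delta)$.

In each case, apply (4.2). ∎

### 7.3 Proof of Theorem 2

**Upper bound.** The density of $\mathbb D_u$ with respect to the pure-noise law $\mathbb D_0$ is $1+yu(x)\le2$. The overlap of two such laws is $\langle u,u'\rangle_{L_2(\mu)}$. So Theorem 1 applies to the reference $\mathbb D_0$ with $\Lambda=2$.

Replace each target sample, independently with probability $1/2$, by a simulated draw from $\mathbb D_{-\eta_\circ}$. The result has law $\mathbb D_{(\eta-\eta_\circ)/2}$, which equals $\mathbb D_0$ at the reference. Therefore
$$n^*(\mathcal A_\epsilon)\le74\,\kappa(V_\epsilon/2)=296\,\kappa(V_\epsilon).$$

**Part (i).** Relative to $\mathbb D_{\eta_\circ}$, the overlap of $\mathbb D_{\eta_\circ+v}$ and $\mathbb D_{\eta_\circ+v'}$ is
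$$\int\frac{vv'}{1-\eta_\circ^2}\,d\mu. \tag{7.4}$$
Multiplication by $(1-\eta_\circ^2)^{-1/2}$ has squared norm at most $1/\sigma$. Apply (3.2) and the lower bound in (4.2).

**Part (ii).** The claim is trivial unless $\kappa(V_{\epsilon+\tau})>32/\tau^2$. Take any $t$ with $32/\tau^2\le t<\kappa(V_{\epsilon+\tau})$, and a prior on $V_{\epsilon+\tau}$ with energy below $3$ at time $t$. Jensen's inequality gives $t\|\mathbb Ev\|^2\le\log3$, so $\|\mathbb Ev\|\le\tau/4$.

Let $B=\{|\eta_\circ|>1-\tau/8\}$. On $B$ we have $v\operatorname{sign}(\eta_\circ)\le\tau/8$, and hence $|v|\le\tau/4-v\operatorname{sign}(\eta_\circ)$. It follows that
$$\mathbb E\|v\mathbf 1_B\|_1\le\tau/4+\|\mathbb Ev\|\le\tau/2.$$
Condition the prior on the event $\|v\mathbf 1_B\|_1\le\tau$, which has probability at least $1/2$. Its energy at time $t$ is now at most $12$.

Replace each $v$ by $v\mathbf 1_{B^c}$. The function
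$$\rho(\mathbb P,\mathbb D_\eta)=\tfrac12\sup_{h\in\mathcal H}\langle\eta,h-h_S^*\rangle$$
is $1$-Lipschitz in $L_1(\mu)$, so the modified targets lie in $\mathcal A_\epsilon$. Their density ratios are bounded. Their overlaps are given by (7.4) restricted to $B^c$, where $1-\eta_\circ^2\ge\tau/8$.

By (3.1), their energy at time $t\tau/8$ is at most $12$. By Jensen's inequality, their energy at time $t\tau/24$ is at most $12^{1/3}<3$. So (4.2) gives $n^*(\mathcal A_\epsilon)\ge t\tau/48$. Let $t$ increase to $\kappa(V_{\epsilon+\tau})$. ∎

### 7.4 Proof of Theorem 3

Write $\mathcal E_\eta$ for the excess risk under $\mathbb D_\eta$. For every $h\in\mathcal H$, the definitions give
$$|\mathcal E_\eta(h)-\mathcal E_{\eta'}(h)|\le\|\eta-\eta'\|_{\mathcal H},\qquad \mathcal E_u(h)+\mathcal E_{-u}(h)=\|u\|_{\mathcal H}. \tag{7.5}$$

**Sufficiency.** Let $m=m(\epsilon/2,1/20)$. If $n_T\ge m$, learn from the target alone. Otherwise $n_S>m>n_T$, and we learn $\hat h$ from the source.

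Form $n_T$ new samples. For each, toss a fair coin and take either the next target sample or the next source sample with its label negated. If $\mathbb P=\mathbb D_{\eta_S}$ and $\mathbb Q=\mathbb D_{\eta_T}$, these samples are i.i.d. from $\mathbb D_u$ with $u=(\eta_T-\eta_S)/2$.

By (3.2), $\kappa(U_{\epsilon/4},1/20)\le3\kappa_{\mathcal H}(\epsilon/4)$. So Theorem 1 gives a test of $u=0$ against $u\in U_{\epsilon/4}$ with total error at most $1/20$. Output $\hat h$ if it accepts, and abstain otherwise.

If $\mathbb P=\mathbb Q$, we abstain with probability at most $1/20$. If $u\in U_{\epsilon/4}$, we produce an output with probability at most $1/20$. If $u\notin U_{\epsilon/4}$, then (7.5) gives $\mathcal E_{\mathbb Q}(\hat h)\le\mathcal E_{\mathbb P}(\hat h)+\epsilon/2$, which is at most $\epsilon$ with probability at least $19/20$.

**Necessity.** Taking $\mathbb P=\mathbb Q$ gives the bound on $n_S+n_T$.

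For the other bound, fix the source $\mathbb D_0$, which we can simulate. Let $\Gamma=\sup_{h,h'\in\mathcal H}\mu(h\ne h')$. We may assume that $U_{3\epsilon}$ is nonempty, which implies $\Gamma>3\epsilon$.

*Step 1: $n_T\ge\Gamma/(18\epsilon^2)$.* Choose $h,h'$ with $\gamma=\mu(h\ne h')>3\epsilon$, and put $u=\frac{3\epsilon}{2\gamma}(h-h')$. Then $\|u\|_{\mathcal H}\ge3\epsilon$ and $\|u\|^2=9\epsilon^2/\gamma$.

By (7.5), every hypothesis has excess risk above $\epsilon$ under $\mathbb D_u$ or under $\mathbb D_{-u}$. Under the target $\mathbb D_0$, the learner produces an output with probability at least $0.95$. So for one of the two signs, the event that it outputs a hypothesis that is bad for that sign has probability at least $0.475$. Under the target with that sign, the same event has probability at most $0.05$.

The inequality $4\,\mathrm{TV}^2\le\chi^2$ now gives $e^{n_T\|u\|^2}\ge1+4(0.425)^2$. Hence $n_T\|u\|^2\ge1/2$. Let $\gamma$ tend to $\Gamma$.

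*Step 2: a test of $u=0$ against $u\in U_{3\epsilon}$.* Run the learner on $n_T$ samples from $\mathbb D_u$, and again on the same samples with negated labels. Reject if either run abstains. Otherwise call the outputs $h_+$ and $h_-$. Average $y\,(h_+(x)-h_-(x))/2$ over $1440n_T$ fresh samples, and reject if the average exceeds $\epsilon/2$.

Given the outputs, this average has mean
$$\|u\|_{\mathcal H}-\mathcal E_u(h_+)-\mathcal E_{-u}(h_-)$$
and variance at most $\Gamma/(1440n_T)\le\epsilon^2/80$. The mean is $0$ when $u=0$. It exceeds $\epsilon$ when $u\in U_{3\epsilon}$ and both outputs are $\epsilon$-optimal.

By Chebyshev's inequality, each type of error has probability at most $2/20+1/20$. The total is below $1/3$, so (4.2) gives $1441n_T\ge\kappa_{\mathcal H}(3\epsilon)/2$. ∎

### 7.5 Proof of Proposition 1

**Part (a).** Let $\mathcal G$ be the given set of hypotheses. We use the standard mean-field variational problem. Let $b$ maximize
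$$\Psi(b)=\log\sum_{h\in\mathcal G}e^{\langle b,h\rangle}-\frac{\|b\|^2}D$$
over the span of $\mathcal G$, and put $\pi(h)\propto e^{\langle b,h\rangle}$. Stationarity gives $\bar h:=\mathbb E_\pi h=2b/D$. The inequality $\Psi(b+v)\le\Psi(b)$ then reads
$$\log\mathbb E_\pi e^{\langle v,h-\bar h\rangle}\le\|v\|^2/D. \tag{7.6}$$
Since $\Psi(b)\ge\Psi(0)=D$, every atom satisfies
$$\pi(h)\le e^{\|b\|-\|b\|^2/D-D}\le e^{-3D/4}<1/2.$$

Put $u=a(h-\bar h)$ with $a=4\epsilon/\gamma\le1/2$. Then $|u|\le1$ and $\|u\|_{\mathcal H}\ge\frac a2\|h-\bar h\|^2$. Distinct members of $\mathcal G$ are at squared distance at least $4\gamma$. So all but at most one have $\|h-\bar h\|^2\ge\gamma$, and these give $u\in U_\epsilon$. Removing the exception multiplies the energy by at most $4$.

By (7.6), the resulting energy at time $t$ is at most $4e^{4t^2a^4/D}$. At $t=\sqrt D/(2a^2)$ this equals $4e<27$. By (3.2),
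$$\kappa_{\mathcal H}(\epsilon)\ge t/3=\gamma^2\sqrt D/(96\epsilon^2).$$

**Part (b).** Let $\Pi$ be the orthogonal projection onto the span of $\mathcal H$. Every $u\in U_\epsilon$ has $\|\Pi u\|>\epsilon$. So for any prior, $\mathbb E(\Pi u)^{\otimes2}$ has rank at most $d$ and trace at least $\epsilon^2$. Its squared Hilbert–Schmidt norm is therefore at least $\epsilon^4/d$. By (3.1), the energy is at least $1+t^2\epsilon^4/(2d)$, which equals $3$ at $t=2\sqrt d/\epsilon^2$.

**Part (c).** Write an input as $(x_0,x)\in\mathbb R\times\mathbb R^p$. Cut the range of $x_0$ into $k$ intervals of equal probability. Draw independent uniform vectors $w_1,\dots,w_k\in\{\pm p^{-1/2}\}^p$. Let $h=\operatorname{sign}\langle w_j,x\rangle$ when $x_0$ lies in interval $j$.

Both $h$ and $-h$ are almost everywhere limits of members of $\mathcal H$. Indeed, two units compute $\langle w_1,x\rangle$. Two more units at each breakpoint $b$ switch to the next linear function, because for $x_0\ne b$, as $M\to\infty$,
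$$\mathrm{ReLU}\big(M(x_0-b)+\langle v,x\rangle\big)-\mathrm{ReLU}\big(M(x_0-b)\big)\to\mathbf 1[x_0>b]\,\langle v,x\rangle.$$

We remove the linear part of the signal, as in statistical query lower bounds for halfspaces (Diakonikolas et al., 2020). Put
$$\psi(z)=\operatorname{sign}(z)\operatorname{sign}\big(\sqrt{2\log2}-|z|\big).$$
For standard normal $z$ we have $\mathbb E[z\psi(z)]=0$ and
$$\mathbb E[\psi(z)\operatorname{sign}z]=2\Pr\big(|z|<\sqrt{2\log2}\big)-1>0.52.$$
Let $u=2\epsilon\,\psi(\langle w_j,x\rangle)$ on interval $j$. Then $\|u\|_{\mathcal H}\ge\langle u,h\rangle>\epsilon$, so $u\in U_\epsilon$.

The overlap of two independent draws is
$$\frac{4\epsilon^2}k\sum_{j=1}^kK(\langle w_j,w_j'\rangle),\qquad K(r)=\sum_{l\ge3,\ l\text{ odd}}\hat\psi_l^2\,r^l,$$
where the $\hat\psi_l$ are the normalized Hermite coefficients of $\psi$. Thus $K$ is odd and $|K(r)|\le|r|^3\le r^2$.

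The variable $r=\langle w_j,w_j'\rangle$ is symmetric, and the even moments of $\sqrt p\,r$ are at most those of $z$. With $\lambda=p/8$, the bound $\cosh s\le1+\frac{s^2}2e^{|s|}$ gives
$$\mathbb Ee^{\lambda K(r)}\le1+\frac{\lambda^2}{2p^3}\,\mathbb E\big[z^6e^{z^2/8}\big]=1+\frac{15\,(4/3)^{7/2}}{128\,p}\le1+\frac1{3p}.$$
So the energy at time $t=k\lambda/(4\epsilon^2)=kp/(32\epsilon^2)$ is at most $e^{k/(3p)}<3$. ∎
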